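\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Linear Convergence of the Modified Bregman Golden Ratio Algorithm on Nonlinear Problems: Error Bounds and Strict Complementarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kumar and Vetrivel obtained R-linear convergence of their modified Bregman Golden Ratio Algorithm under a strong monotonicity condition. That condition excludes multiple solutions, and it excludes the entropy kernel on a simplex. We replace it by a local error bound and leave the algorithm unchanged. The cost operator is only monotone and Lipschitz; it need not be affine or differentiable. For entropic kernels and any convex nonsmooth term, convergence is R-linear exactly when the limit is strictly complementary. If the nonsmooth term is polyhedral, the limit is strictly complementary as soon as one solution is. Linear convergence is then a property of the problem and does not depend on the starting point. An example shows that polyhedrality cannot be omitted. For Tsallis kernels of exponent $q$ the same criterion governs the rate $k^{-q/(1-q)}$, which cannot be improved.
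\end{abstract}

\section{Introduction}
Given a monotone operator $A$ and a convex function $g$ on $\mathcal H=\R^n$, the mixed variational inequality problem (MVIP) asks for a point $w^*$ with
\begin{equation}\label{vi}
\ip{A(w^*)}{w-w^*}+g(w)-g(w^*)\ge0\quad\forall w\in\mathcal H .
\end{equation}
Its solution set is written $S$. Composite minimization, convex-concave games and complementarity problems all take this form \cite{FP}.

Malitsky's Golden Ratio Algorithm \cite{M} solves \eqref{vi} with one evaluation of $A$ and one proximal step per iteration. Tam and Uteda \cite{TU} replaced its Euclidean distance by the Bregman distance $B_h$ of a kernel $h$. Their method, B-GRAAL, has closed-form steps on the simplex when $h$ is the entropy. Kumar and Vetrivel \cite{KV} added a step size rule, modelled on that of Hoai \cite{H}, which does not use the Lipschitz constant of $A$. Let $\phi$ be the golden ratio. The main results of \cite{KV} state that, for a step size parameter $\eta_0<\phi/2$, the iterates converge (Theorem 3.4 there), and that they do so R-linearly (Theorem 3.5 there) if, for some $\sigma_0>0$,
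\begin{equation}\label{sm}
\ip{A(z)-A(w)}{z-w}\ge\sigma_0B_h(z,w)\quad\forall (z,w)\in\dom h\times\inte\dom h .
\end{equation}
Condition \eqref{sm} makes the solution unique. It also keeps the feasible set off the boundary of $\dom h$ (see the proof of Theorem \ref{thm:int}). For the entropy kernel, no Lipschitz operator on a simplex satisfies it.

In Euclidean geometry, the standard substitute for strong monotonicity is an error bound. See Tseng \cite{T} and, for golden ratio methods, \cite{M} and Soe, Tam and Vetrivel \cite{STV}. Less is known when the solutions lie on the boundary of $\dom h$. Azizian, Iutzeler, Malick and Mertikopoulos \cite{AIMM} related the local rates of Bregman methods to the kernel and to the sharpness of a solution, under a local strong monotonicity condition that isolates this solution. For optimistic multiplicative weights on matrix games, Wei, Lee, Zhang and Luo \cite{WLZL} proved a linear rate when the equilibrium is unique, and uniqueness was recently removed in \cite{OMW}. Orabona \cite{O} proved convergence of that method, without a rate, on smooth convex-concave games. Convergence to strictly complementary solutions is classical for interior-point methods \cite{GY}, and it is used in \cite{HT} to obtain a linear rate for a Bregman method in optimal transport.

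To our knowledge, there has been no error bound theory for Bregman methods that covers nonlinear monotone operators with nonisolated boundary solutions. We develop one for the algorithm of \cite{KV}. Under a Lipschitzian error bound we prove the following.
\begin{enumerate}[(a)]
\item If some solution is interior and $\nabla h$ is locally Lipschitz, convergence is R-linear (Theorem \ref{thm:int}, which also contains the result of \cite{KV} under \eqref{sm}).
\item For entropic kernels and arbitrary convex $g$, convergence to a boundary point is R-linear \emph{if and only if} that point is strictly complementary (Theorem \ref{thm:bd}).
\item If $g$ is polyhedral and some solution is strictly complementary, then so is the limit, from every starting point (Theorem \ref{thm:sel}). This fails for general $g$ (Remark \ref{rem:poly}).
\end{enumerate}
These combine into our main result, Theorem \ref{thm:main}. Part (c) is the main difficulty, because $A$ has neither a linear structure nor a derivative to work with. The analysis also covers Tsallis kernels and, for the upper bounds on the rate, H\"older error bounds. It allows all $\eta_0<\sqrt5/2\approx1.118$, in place of $\eta_0<\phi/2\approx0.809$.

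The convergence proofs in \cite{KV,TU} pass to the limit in $\nabla h$, which is justified only at interior cluster points (see Remark \ref{rem:dom}). We therefore prove convergence anew.

Section \ref{sec:2} collects the tools. Section \ref{sec:3} recalls the algorithm and proves the results. Section \ref{sec:4} applies them to the two problem classes tested in \cite{KV}.

\section{Preliminaries}\label{sec:2}
Superscripts denote coordinates: $w^N$ is the subvector indexed by $N$, and $|\cdot|_1$ is the $\ell_1$ norm. For a closed convex cone $K$, $P_K$ is the Euclidean projection and $K^*=\{f:\ip fe\ge0\ \forall e\in K\}$. The Euclidean proximal map of $g$ is $\prox_g$. We write $a\lesssim b$ if $a\le Cb$, where $C$ may depend on the problem and on the run of the algorithm, but not on the iteration index or other running variables. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

For a Legendre function $h$, the gradient is a homeomorphism from $\inte\dom h$ onto $\inte\dom h^*$ \cite[Section 26]{R}. The Bregman distance is
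\[
B_h(z,w)=h(z)-h(w)-\ip{\nabla h(w)}{z-w}=h(z)+h^*(\nabla h(w))-\ip{\nabla h(w)}{z}.
\]
It is a convex function of $\nabla h(w)$, and it satisfies
\begin{equation}\label{three}
B_h(z,x)-B_h(z,y)-B_h(y,x)=\ip{\nabla h(x)-\nabla h(y)}{y-z}.
\end{equation}
By \cite[Theorem 3.8]{BB},
\begin{equation}\label{blow}
B_h(z,w)\to\infty\quad\text{if $z\in\inte\dom h$ and $w$ tends to a boundary point of $\dom h$.}
\end{equation}

We call $h$ a \emph{boundary kernel of exponent} $q\in(0,1]$ if
\[
h(w)=h_0(w)+\sum_{i\in I}\theta(w^i),\qquad I\subseteq\{1,\dots,n\},
\]
with the following properties. The function $h_0$ is convex and $C^2$ on $\R^n$. The function $\theta$ is continuous on its domain $[0,\infty)$, with $\theta(0)=0$. It is $C^2$ on $(0,\infty)$, with $\theta''>0$, and $\theta''(t)\asymp t^{q-2}$ on $(0,1]$. The entropy $\theta(t)=t\log t$ has $q=1$, and the Tsallis kernel $\theta(t)=-t^q$ has exponent $q<1$. For $x\in\dom h$ put $N(x)=\{i\in I:x^i=0\}$.

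\begin{lemma}\label{lem:ker}
Let $h$ be a boundary kernel of exponent $q$, let $x\in\dom h$ and let $N=N(x)$.
\begin{enumerate}[(i)]
\item As $t\downarrow0$, $-\theta'(t)\asymp\log(1/t)$ if $q=1$, and $-\theta'(t)\asymp t^{q-1}$ if $q<1$. The function $\psi=(\theta')^{-1}$ is increasing and integrable near $-\infty$. For fixed $c$, $\psi(u+c)\asymp\psi(u)$ as $u\to-\infty$.
\item On bounded subsets of $\inte\dom h$, $w^i\lesssim\bar w^i+B_h(w,\bar w)$ and $\bar w^i\lesssim w^i+B_h(w,\bar w)$ for $i\in I$.
\item The function $\tilde h(w)=h_0(w)+\sum_{i\in I\setminus N}\theta(w^i)$ is $C^2$ near $x$. For $z,w$ near $x$ with $z^N=0$ and $w\in\inte\dom h$,
\[
|w^N|_1^q\lesssim B_h(z,w)\lesssim\|z-w\|^2+|w^N|_1^q .
\]
\item If $w_k\to x$ and $B_h(z,w_k)$ is bounded, then $z^N=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The estimates for $\theta'$ follow by integration. We have
\[
B_\theta(0,t)=\int_{-\infty}^{\theta'(t)}\psi=\int_0^ts\,\theta''(s)\,ds\asymp t^q,
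\]
and $(\log\psi)'=1/(\psi\,\theta''(\psi))$ is bounded near $-\infty$. This gives (i) and (iii). On bounded intervals $\theta''(t)\gtrsim1/t$, so $B_\theta(t,\bar t)\gtrsim t\log(t/\bar t)-t+\bar t\ge(\sqrt t-\sqrt{\bar t})^2$, which gives (ii). Part (iv) follows from $\theta'(0+)=-\infty$.
\end{proof}

For $z\in\dom g$ write
\[
G_z(w)=\ip{A(z)}{w-z}+g(w)-g(z),
\]
so that $z\in S$ means $G_z\ge0$. Given a boundary kernel, we call $z\in S$ \emph{strictly complementary} if, for some $\delta>0$,
\begin{equation}\label{sc}
G_z(w)\ge\delta\,|w^{N(z)}|_1\quad\forall w\in\dom g .
\end{equation}
For a complementarity problem on $\R^n_+$ with $I=\{1,\dots,n\}$, this is the usual condition $z+A(z)>0$.

Let $X=\dom g\cap\dom h$ and $\mathcal S=S\cap\dom h$. The \emph{error bound of exponent} $\nu\in(0,1]$ holds if each $z\in\mathcal S$ admits $\kappa>0$ such that
\begin{equation}\label{eb}
\dist(w,\mathcal S)\le\kappa\|v\|^\nu\quad\text{for all $w\in X$ near $z$ and all }v\in A(w)+\partial g(w).
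\end{equation}
For $\nu=1$ this is metric subregularity of $A+\partial g$, which strong monotonicity implies.

A convex function is \emph{polyhedral} if its epigraph is a polyhedron. The next facts are standard \cite[Sections 19 and 23]{R}. The second expresses that the epigraph of $\chi$ is a finitely generated cone.

\begin{proposition}\label{prop:poly}
Let $g$ be polyhedral, $x\in\dom g$, and $\chi(e)=\ip{A(x)}{e}+g'(x;e)$.
\begin{enumerate}[(i)]
\item $\chi(w-x)\le G_x(w)$ for all $w$. For $w$ near $x$ equality holds and $\partial g(w)\subseteq\partial g(x)$, so that $\ip{A(x)+\xi}{a}\le\chi(a)$ for all $\xi\in\partial g(w)$ and all $a$.
\item There is a finite set $\mathcal A\subseteq\dom\chi$ such that each $e\in\dom\chi$ can be written as $e=\sum_{a\in\mathcal A}t_aa$ with $t_a\ge0$ and $\chi(e)=\sum_{a\in\mathcal A}t_a\chi(a)$.
\end{enumerate}
\end{proposition}

\section{The Modified Bregman Golden Ratio Algorithm}\label{sec:3}
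Assumptions A.1--A.4 are in force throughout this section.
\begin{enumerate}[{A}.1]
\item $g$ is proper, convex and lower semicontinuous.
\item $h$ is Legendre, strongly convex on bounded convex subsets of $\dom h$, and $\alpha$-strongly convex on $X$.
\item $X$ meets $\inte\dom h$, and $A$ is monotone and $L$-Lipschitz on $X$.
\item $\mathcal S\ne\emptyset$.
\end{enumerate}
These follow \cite{KV}. Our A.2 is weaker, and our A.3 includes the boundary points of $X$, since solutions may lie there. For boundary solutions we add, where stated:
\begin{enumerate}[{A}.1]\setcounter{enumi}{4}
\item $h$ is a boundary kernel of exponent $q$, and $\dom g\subseteq\dom h$.
\end{enumerate}
Under A.5 we have $X=\dom g$, and $\mathcal S=S$ is closed and convex.

\medskip
\noindent\textbf{Algorithm 1} (modified B-GRAAL \cite{KV}, with a wider parameter range).
Choose $w_0=\bar w_0$ and $w_1$ in $\inte\dom h$, $\lambda_0>0$, $0<\eta_1<\eta_0<\sqrt5/2$, and a summable sequence $\gamma_k\ge0$. For $k\ge1$, with $d_k=\|w_k-w_{k-1}\|$, compute
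\begin{align*}
\lambda_k&=\begin{cases}\dfrac{\eta_1\alpha d_k}{\|A(w_k)-A(w_{k-1})\|}&\text{if }\lambda_{k-1}\|A(w_k)-A(w_{k-1})\|>\eta_0\alpha d_k,\\[2ex](1+\gamma_{k-1})\lambda_{k-1}&\text{otherwise,}\end{cases}\\
\bar w_k&=(\nabla h)^{-1}\Big(\frac{(\phi-1)\nabla h(w_k)+\nabla h(\bar w_{k-1})}{\phi}\Big),\\
w_{k+1}&=\argmin_w\Big\{\ip{A(w_k)}{w}+g(w)+\frac1{\lambda_k}B_h(w,\bar w_k)\Big\}.
\end{align*}

The first lemma is essentially contained in \cite{H,KV,TU}.

\begin{lemma}\label{lem:step}
The iterates are well defined, and $w_k\in X\cap\inte\dom h$ for $k\ge2$. The sequence $(\lambda_k)$ has a finite positive limit, and $\lambda_{k-1}\|A(w_k)-A(w_{k-1})\|\le\eta_0\alpha d_k$ for large $k$.
\end{lemma}
\begin{proof}
The point $\bar w_k$ exists because $\inte\dom h^*$ is convex. The objective defining $w_{k+1}$ is closed and strongly convex. By the sum rule its minimizer lies in $\dom\partial h=\inte\dom h$.

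If the first case of the step size rule occurs at $k\ge3$, then $\eta_1\alpha/L\le\lambda_k<(\eta_1/\eta_0)\lambda_{k-1}$. Thus $\inf_k\lambda_k>0$. Since $\prod_k(1+\gamma_k)<\infty$, that case occurs only finitely often, and the claims follow.
\end{proof}

Put $\beta=1/\phi$, $\tau_k=(1-\beta)\lambda_k$, $\tau=\lim_k\tau_k$, $u_k=\nabla h(w_k)$ and $\bar u_k=\nabla h(\bar w_k)$. The optimality condition for $w_{k+1}$ gives $\xi_{k+1}\in\partial g(w_{k+1})$ with
\[
p_{k+1}:=\bar u_k-u_{k+1}=\lambda_k\big(A(w_k)+\xi_{k+1}\big).
\]
Since $\bar u_k=(1-\beta)u_k+\beta\bar u_{k-1}$,
\begin{equation}\label{dual}
\bar u_k-u_k=\beta p_k,\qquad u_{k+1}-u_k=\beta p_k-p_{k+1},\qquad \bar u_{k+1}=\bar u_k-\tau_k\big(A(w_k)+\xi_{k+1}\big).
\end{equation}
The residual at $w_k$ is
\begin{equation}\label{res}
v_k:=A(w_k)+\xi_k=\frac{\phi}{\lambda_{k-1}}(\bar u_k-u_k)+A(w_k)-A(w_{k-1}).
\end{equation}
Let $b_k=B_h(w_k,\bar w_k)$. For $z\in X$ define
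\[
\Psi_k(z)=\ip{A(w_k)}{w_k-z}+g(w_k)-g(z),\qquad \Gamma_k(z)=g(z)-g(w_k)-\ip{\xi_k}{z-w_k}.
\]
Then $\Gamma_k(z)\ge0$, $\Psi_k(z)\ge G_z(w_k)$, and $\Psi_k(z)+\Gamma_k(z)=\ip{v_k}{w_k-z}$. For $z\in\mathcal S$ set
\[
D_k(z)=d_k^2+b_k+\Psi_k(z)+\Gamma_k(z),
\]
a sum of four nonnegative terms.

\begin{lemma}\label{lem:en}
Let $\mu=\sqrt5\,\alpha/4$. There are $\varepsilon\in(0,1)$, $c>0$ and $k_0$ such that
\[
V_k(z):=B_h(z,\bar w_k)-(1-\varepsilon)b_k+\mu d_k^2
\]
satisfies, for all $k\ge k_0$,
\begin{align}
&V_{k+1}(z)+\tau_k\big(\Psi_k(z)+\Gamma_{k+1}(z)\big)+c\,(d_{k+1}^2+b_{k+1})\le V_k(z)&&\forall z\in X,\label{desc}\\
&V_k(z)\asymp B_h(z,w_k)+D_k(z)&&\text{uniformly in }z\in\mathcal S.\label{equiv}
\end{align}
\end{lemma}
\begin{proof}
We omit the argument $z$. By \eqref{three} and \eqref{dual},
\begin{equation}\label{W}
W_k:=B_h(z,\bar w_k)-b_k=B_h(z,w_k)+\beta\ip{p_k}{w_k-z}.
\end{equation}
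Let $\Delta=w_{k+1}-w_k$, $\rho_k=\lambda_k/\lambda_{k-1}$, and
\begin{gather*}
P_k=\ip{p_k}{\Delta},\qquad Q_k=\lambda_k\ip{A(w_k)-A(w_{k-1})}{\Delta},\\
U_k=\ip{u_{k+1}-u_k+\lambda_k(\xi_{k+1}-\xi_k)}{\Delta}\ge\alpha d_{k+1}^2.
\end{gather*}
From \eqref{dual} we get $(\rho_k-\beta)P_k=-U_k-Q_k$. A second use of \eqref{three} gives
\[
W_{k+1}-W_k=-B_h(w_{k+1},w_k)-(1-\beta)\ip{p_{k+1}}{w_{k+1}-z}+\beta P_k .
\]
Since $g(w_{k+1})-g(w_k)\ge\ip{\xi_k}{\Delta}$,
\begin{align*}
\ip{p_{k+1}}{w_{k+1}-z}&=\lambda_k\big(\Psi_k+\Gamma_{k+1}+\ip{A(w_k)}{\Delta}+g(w_{k+1})-g(w_k)\big)\\
&\ge\lambda_k(\Psi_k+\Gamma_{k+1})+\rho_kP_k+Q_k .
\end{align*}
Put $c_k=\frac{\beta-(1-\beta)\rho_k}{\rho_k-\beta}$ and $Z_k=B_h(w_{k+1},w_k)+c_kU_k$. Eliminating $P_k$ yields
\begin{equation}\label{W2}
W_{k+1}+\tau_k(\Psi_k+\Gamma_{k+1})+Z_k\le W_k-(c_k+1-\beta)Q_k .
\end{equation}
Now $\rho_k\to1$ and $c_k\to\frac{2\beta-1}{1-\beta}=\beta$. As $\frac12+\beta=\frac{\sqrt5}2$, we have $Z_k\ge(2\mu-o(1))d_{k+1}^2$. Fix $\mu'\in(\eta_0\alpha/2,\mu)$. By Lemma \ref{lem:step}, $(c_k+1-\beta)|Q_k|\le\mu'(d_k^2+d_{k+1}^2)$ for large $k$.

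Convexity of $B_h$ in the dual variable, followed by \eqref{W} at $z=w_{k+1}$, gives
\[
\phi\,b_{k+1}\le B_h(w_{k+1},\bar w_k)=b_k+B_h(w_{k+1},w_k)-\beta P_k\le b_k+C(Z_k+d_k^2).
\]
Add $\varepsilon$ times this inequality to \eqref{W2}:
\[
W_{k+1}+\varepsilon\phi\,b_{k+1}+(1-C\varepsilon)Z_k-\mu'd_{k+1}^2+\tau_k(\Psi_k+\Gamma_{k+1})\le W_k+\varepsilon b_k+(\mu'+C\varepsilon)d_k^2 .
\]
For small $\varepsilon$ and large $k$ this implies \eqref{desc}.

By \eqref{res} and \eqref{W},
\[
V_k=B_h(z,w_k)+\beta\lambda_{k-1}(\Psi_k+\Gamma_k)+\mu d_k^2+\varepsilon b_k-\beta\lambda_{k-1}\ip{A(w_k)-A(w_{k-1})}{w_k-z}.
\]
Since $\beta\eta_0<0.7$, the last term has modulus at most $0.35\,\alpha d_k^2+0.7B_h(z,w_k)$. As $\mu>0.35\,\alpha$, \eqref{equiv} follows.
\end{proof}

We record some consequences. For $z\in\mathcal S$ and $k>k_0$, the sequence $V_k(z)$ is nonincreasing, and
\begin{equation}\label{tail}
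D_k(z)\lesssim V_{k-1}(z)-V_{k+1}(z),\qquad\sum_{j\ge k}D_j(z)\lesssim V_k(z).
\end{equation}
Hence $B_h(z,w_k)$ and $w_k$ are bounded, and $\sum_k(d_k^2+b_k)<\infty$. Since $\Psi_k(z)\to0$, the values $g(w_k)$ are bounded, so all cluster points of $(w_k)$ lie in $\dom g$. The function $B_h(w_k,\cdot)$ is nondecreasing along rays from $w_k$, so A.2 gives $b_k\gtrsim\min\{1,\|w_k-\bar w_k\|^2\}$. Thus, for large $k$,
\begin{equation}\label{close}
\|w_k-\bar w_k\|^2\lesssim b_k\to0,\qquad V_k(y)=B_h(y,\bar w_k)+o(1)\quad(y\in X).
\end{equation}
Under A.5, let $x$ be a cluster point and $N=N(x)$. Lemma \ref{lem:ker}(iii)--(iv), \eqref{res} and \eqref{close} give
\begin{equation}\label{free}
z^N=0\ \ \forall z\in S,\qquad \|v_k^{N^c}\|\lesssim d_k+\sqrt{b_k}\ \text{ for large $k$ with $w_k$ near $x$.}
\end{equation}
This says nothing about $v_k^N$. The next lemma controls that part on half of the iterations.

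\begin{lemma}\label{lem:bd}
Assume A.5, and let $\mathcal L$ be the linear span of $X-X$.
\begin{enumerate}[(i)]
\item There is $J\subseteq\mathbb N$, with $|J\cap[1,k]|\ge k/2$ for large $k$, such that the following holds. If $x$ is a cluster point, $k\in J$ is large and $w_k$ is near $x$, then
\[
|\ip{v_k}{e}|\lesssim(d_k+\sqrt{b_k})\|e\|+|e^{N(x)}|_1\quad\forall e\in\mathcal L .
\]
\item If $w_k\to x$, then $x\in S$, and for every $y\in X$
\begin{equation}\label{drift}
\limsup_{k\to\infty}\frac1k\sum_{i\in N(x)}(-\bar u_k^i)\,y^i\le\tau\,G_x(y).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Fix $y$ in the relative interior of $X$. Then $g$ is bounded above on a ball around $y$ in $y+\mathcal L$. The subgradient inequality on that ball gives $\|P_{\mathcal L}\xi_k\|\lesssim1+\Gamma_k(y)$. Both $\Psi_k(y)$ and $V_k(y)$ are bounded below, so summing \eqref{desc} gives $\sum_{j\le k}\Gamma_j(y)\lesssim k$. Hence $\sum_{j\le k}\|P_{\mathcal L}v_j\|\lesssim k$, and $J=\{k:\|P_{\mathcal L}v_k\|\le C\}$ has the stated size when $C$ is large.

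Given $e\in\mathcal L$, let $e'$ be its projection onto $\{e'\in\mathcal L:(e')^{N(x)}=0\}$. Then $\|e-e'\|\lesssim|e^{N(x)}|_1$. Apply \eqref{free} to $\ip{v_k}{e'}$, and the definition of $J$ to $\ip{v_k}{e-e'}$.

(ii) By the definition of $V_k$,
\begin{equation}\label{shift}
V_k(y)=V_k(x)+h(y)-h(x)-\ip{\bar u_k}{y-x}.
\end{equation}
Here $V_k(x)\to0$, so $V_k(y)=\sum_{i\in N(x)}(-\bar u_k^i)y^i+O(1)$. By \eqref{desc}, $V_k(y)\le V_{k_0}(y)-\sum_{j=k_0}^{k-1}\tau_j\Psi_j(y)$. Lower semicontinuity of $g$ gives $\limsup_j(-\Psi_j(y))\le G_x(y)$, and \eqref{drift} follows. Its left side is nonnegative, because $\bar u_k^i\to-\infty$ for $i\in N(x)$. Thus $x\in S$.
\end{proof}

For polyhedral $g$ we need two more estimates. Assume A.5, let $x$ be a cluster point and $N=N(x)$, and take $\chi$ and $\mathcal A$ from Proposition \ref{prop:poly}. Each $a\in\mathcal A$ has $a^N\ge0$, and we scale it so that $|a^N|_1\in\{0,1\}$. Put $\ell_k(a)=\ip{\bar u_k}{a}$. For large $k$ with $w_k$ near $x$, \eqref{dual} and Proposition \ref{prop:poly}(i) give
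\begin{equation}\label{ell}
\ell_{k+1}(a)\ge\ell_k(a)-\tau_k\big(\chi(a)+\ip{A(w_k)-A(x)}{a}\big).
\end{equation}
If $|a^N|_1=1$, then $\ell_k(a)=\sum_{i\in N}a^i\theta'(\bar w_k^i)+O(1)$, and the sum is a convex combination. So Lemma \ref{lem:ker}(i)--(ii) gives
\begin{equation}\label{mean}
\min_{i\in N:\,a^i>0}w_k^i\lesssim\psi(\ell_k(a))+b_k,\qquad\psi(\ell_k(a))\lesssim|w_k^N|_1+b_k .
\end{equation}

\begin{theorem}\label{thm:conv}
In each of the following cases, $(w_k)$ and $(\bar w_k)$ have a common limit $w^*\in\mathcal S$, and $V_k(w^*)\to0$.
\begin{enumerate}[(a)]
\item $S$ meets $\inte\dom h$. In this case $w^*\in\inte\dom h$.
\item A.5 holds and some solution is strictly complementary.
\item A.5 holds and $g$ is polyhedral.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By \eqref{blow}, any cluster point $x$ is interior. Along the corresponding subsequence, $v_k\to0$ by \eqref{res} and \eqref{close}. The graph of $\partial g$ is closed, so $x\in\mathcal S$. The sequence $V_k(x)$ is nonincreasing and has a subsequence tending to $0$. Hence $V_k(x)\to0$, and both sequences converge to $x$.

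(b) Let $z$ satisfy \eqref{sc} and put $N=N(z)$. By \eqref{tail}, $\sum_k|w_k^N|_1<\infty$. Let $x$ be a cluster point of $(w_k)_{k\in J}$. Then $N(x)=N$, by this summability and \eqref{free}. For $y\in X$,
\[
-\Psi_k(y)\ge\ip{v_k}{y-w_k}\ge\ip{v_k}{y-z}-D_k(z).
\]
Passing to the limit with Lemma \ref{lem:bd}(i) gives $G_x(y)\ge-C|y^N|_1$ for all $y\in X$. So $\Psi_k(x)\ge-C|w_k^N|_1$, and \eqref{desc} shows that $V_k(x)$ converges. Its limit is $0$, so $w_k\to x$. Lemma \ref{lem:bd}(ii) gives $x\in S$.

(c) We adapt the boundary argument of Orabona \cite{O}. As in (a), it suffices to show that a cluster point $x$ is a solution. Suppose it is not. Then $\mathcal A_-=\{a\in\mathcal A:\chi(a)<0\}$ is nonempty. By \eqref{ell} there are $\rho,\delta>0$ such that $\ell_{k+1}(a)\ge\ell_k(a)+\delta$ for $a\in\mathcal A_-$, whenever $k$ is large and $\|w_k-x\|\le2\rho$. We take $\rho$ so small that \eqref{mean} holds for these $k$, and that $\ell_k(a)$ is bounded above for these $k$, and also below if $a^N=0$.

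Since $d_k\to0$, the iterates spend arbitrarily long stretches in this ball. So every $a\in\mathcal A_-$ has $|a^N|_1=1$. The iterates also leave the ball infinitely often.

Let $k_1\to\infty$ along a subsequence with $w_{k_1}\to x$, and let $k_2>k_1$ be the first index with $\|w_{k_2}-x\|>\rho$. After $k_2$ the iterates remain in the $2\rho$-ball for $T$ more steps, where $T\to\infty$. Therefore $\ell_k(a)\le C-\delta(T+k_2-k)$ for $k_1\le k\le k_2$. As $\psi$ is increasing and integrable,
\[
\sum_{k=k_1}^{k_2}\psi(\ell_k(a))\to0\qquad(a\in\mathcal A_-).
\]
In the decomposition $w_k-x=\sum_at_aa$ we have $t_aa^N\le w_k^N$. By \eqref{mean},
\[
\Psi_k(x)\ge\chi(w_k-x)\ge-C\sum_{a\in\mathcal A_-}\big(\psi(\ell_k(a))+b_k\big)\qquad(k_1\le k<k_2).
\]
Now \eqref{desc} gives $V_{k_2}(x)\le V_{k_1}(x)+o(1)=o(1)$. By \eqref{close} and A.2, this contradicts $\|w_{k_2}-x\|>\rho$.
\end{proof}

\subsection{Linear Convergence under an Error Bound}
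From now on $w_k\to w^*\in\mathcal S$. For $s\in(0,1]$ we say that the algorithm has \emph{rate} $\mathsf R(s)$ if
\[
B_h(w^*,w_k)+B_h(w^*,\bar w_k)=\begin{cases}O(e^{-ck})\text{ for some }c>0,&s=1,\\ O(k^{-s/(1-s)}),&s<1.\end{cases}
\]
Rate $\mathsf R(1)$ implies R-linear convergence of both sequences. Under A.5 the converse holds as well, by Lemma \ref{lem:ker}(iii). Put
\[
E_k=V_k(w^*),\quad D_k=D_k(w^*),\quad r_k=\|w_k-w^*\|,\quad N=N(w^*),\quad n_k=|w_k^N|_1 .
\]
When $w^*$ is interior we set $N=\emptyset$ and $q=1$, whatever the kernel.

\begin{lemma}\label{lem:loc}
\begin{enumerate}[(i)]
\item Assume A.5, or assume that $w^*$ is interior and $\nabla h$ is Lipschitz near $w^*$. For large $k$,
\begin{gather}
r_k^2+n_k\lesssim E_k\lesssim r_k^2+(n_k+D_k)^q,\label{L1}\\
r_k^2\lesssim\dist(w_k,\mathcal S)^2+(n_k+D_k)^q.\label{L2}
\end{gather}
\item Let $J\subseteq\mathbb N$ satisfy $|J\cap[1,k]|\ge k/2$ for large $k$. If $E_k\lesssim D_k^s$ for large $k\in J$, then the rate is $\mathsf R(s)$.
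\end{enumerate}
\end{lemma}
\begin{proof}
(i) The lower bound in \eqref{L1} follows from \eqref{equiv} and Lemma \ref{lem:ker}(iii). Let $z\in\mathcal S$ be near $w^*$; then $z^N=0$. By \eqref{close} and Lemma \ref{lem:ker}(ii)--(iii), or by the Lipschitz continuity of $\nabla h$,
\[
V_k(z)\le B_h(z,\bar w_k)+\mu d_k^2\lesssim\|z-w_k\|^2+(n_k+D_k)^q .
\]
The choice $z=w^*$ completes \eqref{L1}. Since $V_j(z)$ is nonincreasing, $\|z-w^*\|^2=\lim_j\|z-w_j\|^2\lesssim V_k(z)$. The triangle inequality and minimization over $z$ give \eqref{L2}.

(ii) We may assume that all $E_k$ are positive. By \eqref{tail}, $E_{k-1}\ge E_{k+1}+cE_{k+1}^{1/s}$ for large $k\in J$. Consider the nondecreasing sequence $\log(1/E_k)$ if $s=1$, or $E_k^{1-1/s}$ if $s<1$. For each such $k$ it gains a fixed positive amount between $k-1$ and $k+1$, so it grows at least linearly. Finally, $B_h(w^*,w_k)+B_h(w^*,\bar w_k)\lesssim E_k$ by \eqref{equiv}.
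\end{proof}

\begin{theorem}\label{thm:int}
\begin{enumerate}[(i)]
\item Suppose that $S$ meets $\inte\dom h$, that $\nabla h$ is locally Lipschitz on $\inte\dom h$, and that the error bound of exponent $\nu$ holds. Then the rate is $\mathsf R(\nu)$.
\item If \eqref{sm} holds, then the rate is $\mathsf R(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The limit is interior by Theorem \ref{thm:conv}(a), and $\|v_k\|^2\lesssim D_k$ by \eqref{res} and \eqref{close}. So \eqref{eb}, \eqref{L1} and \eqref{L2} give $E_k\lesssim D_k^\nu$. Apply Lemma \ref{lem:loc}(ii).

(ii) Condition \eqref{sm} gives $B_h(z,w)\le(L/\sigma_0)\|z-w\|^2$ on $X\cap\inte\dom h$. By \eqref{blow}, $X$ contains no boundary point of $\dom h$, so Theorem \ref{thm:conv}(a) applies. Also $\Psi_k(w^*)\ge\sigma_0B_h(w^*,w_k)$. Hence $E_k\lesssim D_k$ by \eqref{equiv}, and Lemma \ref{lem:loc}(ii) applies again.
\end{proof}

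At a boundary limit, $v_k$ need not tend to zero, so the error bound gives no information at $w_k$. We apply it at an auxiliary point instead. The function $g$ is still arbitrary.

\begin{theorem}\label{thm:bd}
Assume A.5, and let $(w_k)$ converge to a boundary point $w^*$ of $\dom h$.
\begin{enumerate}[(i)]
\item If $w^*$ is strictly complementary and the error bound of exponent $\nu$ holds, then the rate is $\mathsf R(\min\{q,\nu\})$.
\item If the rate is $\mathsf R(q)$, then $w^*$ is strictly complementary.
\item The rate $\mathsf R(q)$ cannot be improved: $B_h(w^*,\bar w_k)\gtrsim e^{-Ck}$ for some $C$ if $q=1$, and $B_h(w^*,\bar w_k)\gtrsim k^{-q/(1-q)}$ if $q<1$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:bd}(ii), $w^*\in S$. Also $r_k>0$ for all $k$.

(i) By \eqref{sc}, $n_k\lesssim D_k$. Let $J$ be as in Lemma \ref{lem:bd}(i), and let $k\in J$ be large. Fix $\vartheta\in(0,1)$ and put $t=r_k\,(\kappa/(\vartheta r_k))^{1/\nu}$. The MVIP with the strongly monotone Lipschitz operator $A+(\,\cdot-w_k)/t$ has a solution $x$, so that
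\[
(w_k-x)/t\in A(x)+\partial g(x).
\]
By monotonicity,
\begin{equation}\label{obtuse}
\ip{w_k-x}{z-x}\le0\quad\forall z\in S .
\end{equation}
With $z=w^*$ this gives $\|w_k-x\|\le r_k$ and $\|x-w^*\|\le r_k$. By \eqref{eb} and the choice of $t$, $\dist(x,S)\le\vartheta r_k$.

Since $S$ is closed and convex, $\dist(w^*+y,S)=o(\|y\|)$ as $y\to0$ in the tangent cone of $S$ at $w^*$. (Apply Dini's theorem on the set of unit tangent vectors.) Taking $y=2(P_Sx-w^*)$ gives $\dist(2x-w^*,S)\le(2\vartheta+o(1))r_k$. By \eqref{sc} and \eqref{obtuse},
\[
t\delta\,|x^N|_1\le t\,G_{w^*}(x)\le\ip{w_k-x}{x-w^*}\le r_k\dist(2x-w^*,S)\le(2\vartheta+o(1))r_k^2 .
\]
Monotonicity between $w_k$ and $x$, and Lemma \ref{lem:bd}(i) with $e=x-w^*$, give
\[
\|w_k-x\|^2\le t\ip{v_k}{w_k-w^*}-t\ip{v_k}{x-w^*}\lesssim t\big(D_k+r_k\sqrt{D_k}\big)+t\,|x^N|_1 .
\]
Therefore, with a constant independent of $\vartheta$,
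\[
\dist(w_k,S)^2\lesssim t\big(D_k+r_k\sqrt{D_k}\big)+(\vartheta+o(1))r_k^2 .
\]
Insert this into \eqref{L2}, and choose $\vartheta$ small enough to absorb the last term:
\[
r_k^2\lesssim r_k^{1-1/\nu}\big(D_k+r_k\sqrt{D_k}\big)+D_k^q .
\]
If $D_k\le r_k^2$, this implies $r_k^2\lesssim D_k^\nu+D_k^q$. If $D_k>r_k^2$, the same bound is trivial. By \eqref{L1}, $E_k\lesssim D_k^{\min\{q,\nu\}}$, and Lemma \ref{lem:loc}(ii) applies.

(ii) By Lemma \ref{lem:ker}(i) and (iii), rate $\mathsf R(q)$ gives $-\bar u_k^i\ge ck$ for $i\in N$ and large $k$. Then \eqref{drift} gives \eqref{sc} at $w^*$.

(iii) Taking $y\in X\cap\inte\dom h$ in \eqref{drift} gives $-\bar u_k^i\lesssim k$ for $i\in N$. Apply Lemma \ref{lem:ker}(i) and (iii) again.
\end{proof}

\subsection{Strict Complementarity of the Limit}
The criterion in Theorem \ref{thm:bd} refers to the unknown limit, and $S$ may contain solutions of both kinds. For polyhedral $g$, the algorithm always selects the favourable kind when it exists.

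\begin{theorem}\label{thm:sel}
Assume A.5. Let $g$ be polyhedral, and let the error bound of exponent $1$ hold. If some solution is strictly complementary, then so is $w^*=\lim_kw_k$.
\end{theorem}
\begin{proof}
Let $z$ be strictly complementary, and suppose that $w^*$ is not. Then $N\neq\emptyset$, so $r_k>0$. By \eqref{free}, $N\subseteq N(z)$. Hence $\sum_kn_k<\infty$, by \eqref{sc} and \eqref{tail}. All sums below start at a sufficiently large fixed index.

\emph{Step 1: reduction to a cone.} Take $\chi$ and $\mathcal A$ at $x=w^*$, so that $\chi\ge0$. Put
\[
K=\{e:\chi(e)=0\},\quad K_0=\{e\in K:e^N=0\},\quad F(e)=A(w^*+e)-A(w^*),\quad e_k=w_k-w^*.
\]
By Proposition \ref{prop:poly}(ii), $K$ is generated by $\mathcal A\cap K$, and $\dist(e,K)\lesssim\chi(e)$. Let $a_1,\dots,a_m$ be the elements of $\mathcal A\cap K$ with $|a^N|_1=1$. If there were none, we would have $G_{w^*}(w^*+e)\ge\chi(e)\gtrsim|e^N|_1$, and $w^*$ would be strictly complementary. So $m\ge1$. Define
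\[
\Lambda f=(\ip f{a_1},\dots,\ip f{a_m})\in\R^m .
\]

We use the standard reduction to the critical cone (cf.\ \cite{FP}). For small $e\in X-w^*$,
\begin{equation}\label{red}
\prox_g\big(w^*+e-A(w^*+e)\big)=w^*+P_K(e-F(e)).
\end{equation}
To check this, let $y=P_K(e-F(e))$ and $f=e-F(e)-y$. Both are small. For all $e'$,
\[
\ip f{e'-y}=\ip f{e'}\le\|f\|\dist(e',K)\le\chi(e')\le G_{w^*}(w^*+e')-G_{w^*}(w^*+y).
\]
Thus $f-A(w^*)\in\partial g(w^*+y)$, which is \eqref{red}.

It follows that $e-y+F(y)-F(e)\in(A+\partial g)(w^*+y)$, so \eqref{eb} gives
\begin{equation}\label{eb2}
\dist(w^*+e,S)\lesssim\|e-P_K(e-F(e))\|.
\end{equation}
Fix an open ball $U$ around $0$ on which these statements hold and for which $w^*+(K\cap U)\subseteq X$. By \eqref{red} and \eqref{free}, for $y\in U$,
\begin{equation}\label{solK}
w^*+y\in S\iff y\in K_0,\ \ F(y)\in K_0^*,\ \ \ip{F(y)}y=0,\ \ \Lambda F(y)\ge0 .
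\end{equation}

For large $k$ we have $\Psi_k(w^*)=\ip{F(e_k)}{e_k}+\chi(e_k)$. Proposition \ref{prop:poly}(i) gives $\ip{v_k}a\le\ip{F(e_k)}a$ for $a\in K$. Together with \eqref{free}, these yield
\begin{equation}\label{approx}
\dist(e_k,K)\lesssim D_k,\quad 0\le\ip{F(e_k)}{e_k}\le D_k,\quad\ip{F(e_k)}a\ge-C\sqrt{D_k}\,\|a\|\ \ (a\in K_0).
\end{equation}
Finally, $\ell_k(a_i)\to-\infty$, and \eqref{ell} reads
\begin{equation}\label{ell2}
\tau_k\ip{F(e_k)}{a_i}\ge\ell_k(a_i)-\ell_{k+1}(a_i).
\end{equation}

\emph{Step 2: the errors are negligible on average.} Let $\Sigma_k=1+\sum_{j\le k}r_j$ and $\epsilon_k=E_k+\sqrt{D_k}$. We claim that
\begin{equation}\label{negl}
\Sigma_k\to\infty,\qquad\sum_{j\le k}\epsilon_j=o(\Sigma_k).
\end{equation}
By \eqref{ell2}, $\ell_j(a_1)\ge-C\Sigma_k$ for $j\le k$. By \eqref{mean}, $\sum_j\psi(\ell_j(a_1))<\infty$. Hence $\psi(-C\Sigma_k)\lesssim1/k$. Lemma \ref{lem:ker}(i) then gives $\Sigma_k\gtrsim\log k$, and also $\Sigma_k\gtrsim k^{1-q}$ if $q<1$.

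The sequence $n_j+D_j$ is summable. So $\sum_{j\le k}(n_j+D_j)^q$ is bounded if $q=1$. If $q<1$ it is $o(k^{1-q})$, by H\"older's inequality applied to tails. Since $r_j\to0$, \eqref{L1} gives $\sum_{j\le k}E_j=o(\Sigma_k)$. By \eqref{tail},
\[
\sum_{j\le k}jD_j\lesssim1+\sum_{j\le k}E_j=o(\Sigma_k).
\]
The Cauchy--Schwarz inequality now gives $\sum_{j\le k}\sqrt{D_j}\le\big((1+\log k)\sum_{j\le k}jD_j\big)^{1/2}=o(\Sigma_k)$. This proves \eqref{negl}.

\emph{Step 3: a convex set of points and slacks.} Let $M$ be continuous and monotone on $K\cap U'$, where $U'$ is $U$ or $\R^n$. Define
\[
\mathcal C(M)=\big\{(y,\sigma)\in(K_0\cap U')\times\R^m:\ M(y)\in K_0^*,\ \ip{M(y)}y=0,\ \Lambda M(y)\ge\sigma\big\},
\]
and let $\mathcal C_+(M)$ be its subset where $\sigma\ge0$. The three conditions say that $\ip{M(y)}{x-y}\ge\ip t\sigma$ whenever $x=x_0+\sum_it^ia_i$ with $x_0\in K_0$ and $t\in\R_+^m$. By Minty's argument, this is equivalent to
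\begin{equation}\label{minty}
\ip{M(x)}{x-y}\ge\ip t\sigma\quad\text{for all such $(x_0,t)$ with }x\in U'.
\end{equation}
Indeed, one direction is monotonicity. For the other, apply \eqref{minty} to $(y+\vartheta(x_0-y),\vartheta t)$, divide by $\vartheta$, and let $\vartheta\downarrow0$. Condition \eqref{minty} is affine in $(y,\sigma)$, so $\mathcal C(M)$ is convex.

The set $\mathcal C_+(F)$ contains the origin. Let $\mathcal T$ be the closed convex cone it generates. We claim that
\begin{equation}\label{slater}
\mathcal T\text{ contains a point }(\hat y,\hat\sigma)\text{ with all }\hat\sigma^i>0 .
\end{equation}
For $w\in X$, the function $z'\mapsto\ip{A(w)}{w-z'}+g(w)-g(z')$ is concave. It is nonnegative at $w^*$ and at least $\delta|w^N|_1$ at $z$. So it is at least $\vartheta\delta|w^N|_1$ at $w^*+\hat y$, where $\hat y=\vartheta(z-w^*)$. For small $\vartheta>0$, convexity of $S$ and \eqref{solK} give $\hat y\in K_0\cap U$. Take $w=w^*+x$ with $x\in K\cap U$. Since $\chi(x)=\chi(\hat y)=0$, we obtain
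\[
\ip{F(x)}{x-\hat y}\ge\vartheta\delta\,|x^N|_1=\vartheta\delta\sum_it^i .
\]
This is \eqref{minty} with $\hat\sigma^i=\vartheta\delta$, and \eqref{slater} follows.

\emph{Step 4: limiting directions.} Let $\mathcal E$ be the set of all limits $(e,\zeta)$ of $(e_k,\Lambda F(e_k))/r_k$ along subsequences on which $\epsilon_k/r_k\to0$. This set is compact, and it may be empty. By \eqref{approx} and \eqref{L1}, each such $e$ is a unit vector in $K_0$. Let $H=\nabla^2\tilde h(w^*)$, with $\tilde h$ as in Lemma \ref{lem:ker}(iii). By A.2, $H$ is positive definite on $\{y:y^N=0\}$. We prove that, for all $(e,\zeta)\in\mathcal E$ and $(y,\sigma)\in\mathcal T$,
\begin{gather}
\ip{He}y\le0,\label{polar}\\
(y+te,\sigma+t\zeta)\in\mathcal T\quad\text{for every scalar $t\ge0$ with }\sigma+t\zeta\ge0.\label{move}
\end{gather}
We work along a subsequence that defines $(e,\zeta)$.

For \eqref{polar} it suffices to treat $y$ with $w^*+y\in S$. Then $y^N=0$, and \eqref{shift} gives
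\[
V_k(w^*+y)=E_k+h(w^*+y)-h(w^*)-\ip{\nabla\tilde h(\bar w_k)}y .
\]
This sequence is nonincreasing, so it is at least its limit. That is, $\ip{\nabla\tilde h(\bar w_k)-\nabla\tilde h(w^*)}y\le E_k$. By \eqref{close}, $(\bar w_k-w^*)/r_k\to e$. Dividing by $r_k$ gives \eqref{polar}.

For \eqref{move}, consider the $L$-Lipschitz maps $x\mapsto F(r_kx)/r_k$. By the Arzel\`a--Ascoli theorem, a further subsequence converges locally uniformly on $K$ to a monotone Lipschitz map $M$. Then $F(e_k)/r_k\to M(e)$, and \eqref{approx} with $D_k=o(r_k^2)$ gives $(e,\zeta)\in\mathcal C(M)$. The map $M$ may depend on the subsequence, but we show that in every case
\begin{equation}\label{same}
\mathcal C_+(M)=\mathcal T .
\end{equation}
If $(y',\sigma')\in\mathcal C_+(F)$ and $c>0$, then $r_kc\,(y',\sigma')\in\mathcal C_+(F)$ for large $k$, by convexity. Rescaling and passing to the limit gives $c\,(y',\sigma')\in\mathcal C_+(M)$. As $\mathcal C_+(M)$ is closed, it contains $\mathcal T$.

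Conversely, let $(y',\sigma')\in\mathcal C_+(M)$. Then $y'=P_K(y'-M(y'))$. So \eqref{eb2}, applied at $r_ky'$, provides solutions $w^*+y_k$ with $y_k/r_k\to y'$. Let $\sigma_k$ be the coordinatewise minimum of $r_k\sigma'$ and $\Lambda F(y_k)$. By \eqref{solK}, $(y_k,\sigma_k)\in\mathcal C_+(F)$. Moreover $(y_k,\sigma_k)/r_k\to(y',\sigma')$. This proves \eqref{same}.

By \eqref{same} and the convexity of $\mathcal C(M)$, the point $(y+te,\sigma+t\zeta)/(1+t)$ lies in $\mathcal C(M)$. Its second component is nonnegative, so it lies in $\mathcal C_+(M)=\mathcal T$. Since $\mathcal T$ is a cone, \eqref{move} follows.

\emph{Step 5: no point $(\bar e,\bar\zeta)$ in the convex hull of $\mathcal E$ has $\bar\zeta\ge0$.} Let $(e,\zeta)\in\mathcal E$. For small $t>0$, \eqref{slater}, \eqref{move} and \eqref{polar} give $\ip{He}{\hat y+te}\le0$. Hence
\begin{equation}\label{strict}
\ip{He}{\hat y}<0 .
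\end{equation}
Suppose that a convex combination $(\bar e,\bar\zeta)=\sum_l\pi_l(e_{(l)},\zeta_{(l)})$ of points of $\mathcal E$ has $\bar\zeta\ge0$. Choose $t>0$ with $t\max_l\|\zeta_{(l)}\|_\infty\le\min_i\hat\sigma^i$. Starting from $(\hat y,\hat\sigma)$, add the vectors $t\pi_l(e_{(l)},\zeta_{(l)})$ one at a time. The second component stays nonnegative, so by \eqref{move} we remain in $\mathcal T$.

After a full round the second component is again at least $\hat\sigma$, and we can repeat. Thus $(\hat y,\hat\sigma)+jt(\bar e,\bar\zeta)\in\mathcal T$ for every $j\in\mathbb N$. Dividing by $jt$ and letting $j\to\infty$ gives $(\bar e,\bar\zeta)\in\mathcal T$. Now \eqref{polar} gives $\ip{H\bar e}{\bar e}\le0$, so $\bar e=0$. But \eqref{strict} gives $\ip{H\bar e}{\hat y}<0$, a contradiction.

\emph{Step 6: conclusion.} By Step 5 and strict separation, there is $\omega\in\R^m_+$ with $\ip\omega\zeta\le-2$ for all $(e,\zeta)\in\mathcal E$. (Take $\omega=0$ if $\mathcal E$ is empty.) Then, for some $C$ and all large $k$,
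\begin{equation}\label{last}
\ip\omega{\Lambda F(e_k)}\le-r_k+C\epsilon_k .
\end{equation}
Otherwise there would be indices $k_j\to\infty$ with $\ip\omega{\Lambda F(e_{k_j})}+r_{k_j}>j\epsilon_{k_j}$. The left side is $O(r_{k_j})$, so $\epsilon_{k_j}/r_{k_j}\to0$. A subsequence would then yield $(e,\zeta)\in\mathcal E$ with $\ip\omega\zeta\ge-1$, which is impossible.

Multiply \eqref{last} by $\tau_k$ and sum. The partial sums on the left are bounded below, by \eqref{ell2}. Those on the right tend to $-\infty$, by \eqref{negl}. This contradiction proves the theorem.
\end{proof}

Theorems \ref{thm:conv}, \ref{thm:int}, \ref{thm:bd} and \ref{thm:sel} together give the main result.

\begin{theorem}\label{thm:main}
Assume A.1--A.5. Let $g$ be polyhedral, and let the error bound of exponent $1$ hold. Then every run of Algorithm 1 converges to some $w^*\in S$. If $S$ meets $\inte\dom h$, the convergence is R-linear. If it does not, the following are equivalent:
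\begin{enumerate}[(i)]
\item problem \eqref{vi} has a strictly complementary solution;
\item the limit $w^*$ is strictly complementary;
\item the run has rate $\mathsf R(q)$.
\end{enumerate}
In particular, for the entropy kernel the algorithm converges R-linearly if and only if \eqref{vi} has a strictly complementary solution.
\end{theorem}

\begin{remark}\label{rem:poly}
Polyhedrality cannot be omitted from Theorems \ref{thm:sel} and \ref{thm:main}. On $\R^2$ let $A(x,t)=(t,-x)$ and $h(x,t)=x^2/2+t\log t-t$, so that $\alpha=L=1$ for $t\le1$. With $\gamma_k=0$ and $\lambda_0=\lambda\le\eta_0$, the step size is constant. Define
\begin{gather*}
\pi_{k+1}=\frac{4\log(1+1/k)}{1-\beta},\qquad \bar t_k=k^{-4},\qquad t_{k+1}=\bar t_ke^{-\pi_{k+1}},\\
\bar x_k=(1-\beta)\lambda\sum_{j\ge k}t_j,\qquad x_{k+1}=\bar x_k-\lambda t_k,\qquad \zeta_{k+1}=x_k+\pi_{k+1}/\lambda .
\end{gather*}
Then $t_k\asymp k^{-4}$, $x_k\asymp k^{-3}$ and $\zeta_k\asymp k^{-1}$ for large $k$. We have $\log(t_{k+1}/t_k)=\beta\pi_k-\pi_{k+1}$ and $x_{k+1}-x_k=\lambda(\beta t_{k-1}-t_k)$. So all three sequences decrease from some index $k_1$ on.

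Let $f(0)=0$, and let $f'$ interpolate the points $(t_k,\zeta_k)$, $k\ge k_1$, linearly. Then $f$ is convex and $f(t)\asymp t^{5/4}$. Put $g(x,t)=\max\{(x_+)^2,f(t)\}$ for $0\le t\le t_{k_1}$, and $g=+\infty$ otherwise.

For $w=(x,t)$ let $z=(\min\{x,0\},0)$. Every $v\in A(w)+\partial g(w)$ satisfies
\[
\ip v{w-z}\ge G_z(w)\ge g(w)\gtrsim\|w-z\|^2 .
\]
So $S=\{(x,0):x\le0\}$, and the error bound of exponent $1$ holds. Every solution except the origin is strictly complementary.

For large $k$ we have $f(t_k)>x_k^2$, and hence $\nabla g(x_k,t_k)=(0,\zeta_k)$. Comparison with \eqref{dual} shows that a tail of the sequences $w_k=(x_k,t_k)$, $\bar w_k=(\bar x_k,\bar t_k)$ is a run of Algorithm 1. It converges to the origin at a polynomial rate.
\end{remark}

\begin{remark}\label{rem:dom}
The inclusion $\dom g\subseteq\dom h$ in A.5 is also needed. Take $A(x,t)=(t,-x)$, $g=0$ and $h(x,t)=(x^2+t^2)/2+t\log t$. Then A.1--A.4 hold and $S=\{0\}$. The iterates do not change if $g$ is replaced by the indicator of $\{t\ge0\}$. For that problem the error bound holds, by Proposition \ref{prop:eb} below, and Theorem \ref{thm:sel} gives a limit $(x,0)$ with $x<0$. This point is not in $S$. So \cite[Theorem 3.4]{KV} requires a further hypothesis when kernels of entropy type are admitted.
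\end{remark}

\section{Applications}\label{sec:4}
We report no computations. Instead we verify the hypotheses for the problem classes tested in \cite{KV}. The following criterion is of a known type (compare \cite{T}), and we include its short proof.

\begin{proposition}\label{prop:eb}
Let $g$ be polyhedral, with $\dom g\subseteq\dom h$ and $S\neq\emptyset$. Let $A(w)=Mw+c+Q^\top R(Qw)$, where $M+M^\top$ is positive semidefinite, and $R$ is Lipschitz and strongly monotone on bounded sets. Then the error bound of exponent $1$ holds.
\end{proposition}
\begin{proof}
For $z\in S$ and $v\in A(w)+\partial g(w)$, we have $\ip v{w-z}\gtrsim\|Q(w-z)\|^2$ on bounded sets. Hence $Qz$ takes a single value $\bar y$ on $S$. So $S=\Pi^{-1}(0)$, where
\[
\Pi(w)=\big(Mw+c+Q^\top R(\bar y)+\partial g(w)\big)\times\{Qw-\bar y\}.
\]
The graph of $\Pi$ is a finite union of polyhedra. For such maps, Robinson's theorem \cite{Rob} gives $\dist(w,\Pi^{-1}(0))\lesssim\|y\|$ for all sufficiently small $y\in\Pi(w)$. Thus, for $w$ near a solution and $v$ small,
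\[
\dist(w,S)\lesssim\|v\|+\|Qw-\bar y\|\lesssim\|v\|+\sqrt{\|v\|\dist(w,S)} .
\]
This implies \eqref{eb}. When $v$ is not small, \eqref{eb} is trivial.
\end{proof}

\subsection{Matrix Games and Their Nonlinear Extensions}
Consider the following game on a product of simplices, with the entropy kernel:
\[
\min_x\max_y\ \ip{Px}y+f_1(Q_1x)-f_2(Q_2y).
\]
The matrices are arbitrary, and $f_1,f_2$ are strongly convex with Lipschitz gradients. The operator $A$ need not be differentiable, and the equilibrium need not be unique. By Proposition \ref{prop:eb}, Theorem \ref{thm:main} applies. Algorithm 1 therefore converges R-linearly if and only if some equilibrium is strictly complementary.

For a matrix game, where $Q_1=Q_2=0$, there is always an equilibrium at which every unused pure strategy is strictly worse than the value \cite{GT}. This is condition \eqref{sc}. So Algorithm 1 converges R-linearly on every matrix game, although \eqref{sm} fails. This special case is the golden ratio counterpart of \cite{OMW}.

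\subsection{Sparse Logistic Regression}
Here $g$ is a positive multiple of the $\ell_1$ norm, and $A(w)=Q^\top R(Qw)$. The matrix $Q$ holds the data, and $R$ is the gradient of the logistic loss, which is Lipschitz and strongly monotone on bounded sets. Solutions exist by coercivity. With a Euclidean or Mahalanobis kernel, Proposition \ref{prop:eb} and Theorem \ref{thm:int}(i) give R-linear convergence for every data set. This includes data with more features than observations.

\section{Conclusion}
The modified B-GRAAL does not need strong monotonicity to converge linearly. At interior solutions an error bound suffices. At boundary solutions of an entropic kernel, the one further requirement is that the limit be strictly complementary. For polyhedral $g$ this holds whenever the problem has such a solution.

The constants in our rates depend on the problem and on the run, and they are not explicit. We have not treated boundary solutions for kernels outside A.5. Nor have we proved convergence when $g$ is not polyhedral and no solution is strictly complementary.

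\end{document}
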